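# Cooperative Tracking Control of Multiple Mobile Robots on SE(2) Without a Compass or Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers formation tracking for unicycle robots that know the leader's velocity inputs but have no global positions, no common orientation, and no exchange of messages. Each robot senses only the relative poses of its neighbors in a directed graph. Headings are then known modulo $2\pi$, and ordinary heading consensus can lock into a stable twisted state. The leader is assumed to have bounded velocities and accelerations, and its path may be unbounded. First, if the leader persistently advances or turns, a memoryless smooth feedback with sufficiently large gain achieves almost global exponential tracking under arbitrary switching among digraphs rooted at the leader. No continuous feedback can make this global. Then, under the same assumptions, two internal states per robot and a common time schedule make the gains independent of the graph. Finally, a discontinuous sampled-data law that measures no neighbor headings achieves global exponential tracking of every persistently moving leader over uniformly jointly rooted digraphs.

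## I. Introduction

Wheeled robots that follow a leader usually perceive each other through cameras or range scanners. These sensors report a neighbor's pose in the observer's own frame, and a limited field of view makes the sensing one-directional. The natural setting for cooperative tracking is therefore a directed graph whose edges carry measurements in $SE(2)$.

Existing tracking results restrict either the graph or the information structure. Trees were treated in [2] and acyclic graphs in [3]. More general graphs were treated in [4] using a common orientation, and in [5] using a distributed observer. The closest work is that of Xu, Su, and Cai [1]. They proved global $\mathcal K$-exponential tracking without an observer on every fixed digraph rooted at the leader, for a bounded leader whose angular velocity is persistently exciting (PE). They also gave a sampled-data version, and named time-varying networks and unbounded straight-line leaders as future problems. Their law uses absolute positions and real-valued headings, so all robots must share a frame and a consistent count of full turns.

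Dropping that shared information changes the problem. When heading differences are known only modulo $2\pi$, consensus on graphs with cycles can have stable twisted states [6], [7]. The remedies surveyed in [6] are a tailored coupling on undirected graphs, random selection of neighbors, and transmission of auxiliary planar variables [8]. For unicycles with on-board sensing, [9] achieved global rendezvous on digraphs, which does not align headings, and [10] stabilized formations almost semiglobally on undirected graphs. Almost global results are available for a single tracking unicycle [11] and, recently, for planar shapes on connected graphs without a common orientation [12]. We are not aware of a communication-free law that achieves almost global tracking on $SE(2)$ over general digraphs.

This paper gives such laws. The followers run consensus on one planar point attached to each robot, and this linear process has no twisted states. The point then tows each robot like a trailer, and the nonholonomic constraint aligns the robot with the leader. There are three contributions, all for leaders with bounded velocities and accelerations.

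Firstly, if the leader persistently advances or turns, a memoryless smooth law with sufficiently large gain achieves almost global exponential tracking. The graph may switch arbitrarily among digraphs rooted at the leader. Unbounded and straight-line leaders are included.

Secondly, under the same assumptions, a law with one complex internal state per robot works for all positive gains and all network sizes. It uses the leader's accelerations and a common time schedule.

Thirdly, a discontinuous sampled-data law achieves exponential tracking from every initial state, with an overshoot linear in the initial error. It requires only that the leader's velocity pair be PE and that the sampled graphs be uniformly jointly rooted.

Several ingredients are borrowed. Control of an off-axle point is classical [13], and offsets that meet at one point ahead of a formation appear in [10]. With constant speed and no turning, our memoryless law is close to the self-alignment rule studied in [14] by simulation and linear analysis. The trailer equation and its Riccati form are well known [15], [16]. The second and third laws reproduce the auxiliary-variable consensus of [8] through physical motion, and the use of motion to carry information appears in [17].

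Section II formulates the problem and proves two lemmas. Section III presents the three laws. Section IV gives examples, and Section V concludes.

*Notations:* The plane is identified with $\mathbb C$, with imaginary unit $\mathbf i$ and conjugate $w^*$. For $\beta\in\mathbb S^1=\mathbb R/2\pi\mathbb Z$, $|\beta|\in[0,\pi]$ is the distance from $\beta$ to $0$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\mathbf 1$ is the vector of ones. A digraph is *rooted* if it contains a directed spanning tree with root $0$. The letter $C$ denotes positive constants that may change from line to line and do not depend on the initial time or state.

## II. Problem Formulation and Preliminaries

Consider a leader, labeled $0$, and $N$ followers:
$$\dot p_i=v_ie^{\mathbf i\theta_i},\qquad \dot\theta_i=\omega_i,\qquad (p_i,\theta_i)\in\mathbb C\times\mathbb S^1,\quad i=0,\dots,N. \tag{1}$$
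The weight $a_{ij}(t)$ is positive when follower $i$ senses robot $j\ne i$, and zero otherwise. When it is positive, follower $i$ measures
$$e^{-\mathbf i\theta_i}(p_j-p_i),\qquad e^{\mathbf i(\theta_j-\theta_i)}. \tag{2}$$
Let $H(t)\in\mathbb R^{N\times N}$ have entries $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $i\neq j$.

As in [1], the followers know the leader's inputs $v_0,\omega_0$ on a common clock. No future values are used. Each follower also knows its own inputs. We choose the axes so that $\theta_0(0)=0$. Then $\theta_0(t)=\int_0^t\omega_0\,d\tau$ is a known number, but no follower knows where the axes point, nor its own $p_i$ or $\theta_i$.

Given desired offsets $p_i^{\rm d}\in\mathbb C$ with $p_0^{\rm d}=0$, let
$$\bar p_i=p_i-p_0-p_i^{\rm d},\qquad \bar\theta_i=\theta_i-\theta_0,\qquad r=\|\bar p\|+\|\bar\theta\|.$$

**Problem 1.** Using only the information above, design control laws and find $\gamma,C,r_*>0$ such that, for every $t_0\ge0$:

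(a) $r(t_0)\le r_*$ implies $r(t)\le Ce^{-\gamma(t-t_0)}r(t_0)$ for all $t\ge t_0$;

(b) $r(t)\to0$ for all initial states outside a closed set of measure zero.

By (a), every convergent solution converges at rate $\gamma$.

**Remark 1.** If (a) holds and solutions depend continuously on the initial state, then the convergent initial states form an open set. Closedness in (b) is therefore automatic. Moreover, the exceptional set cannot be empty, by the standard obstruction [18]. Indeed, let $\theta_1(t_0)$ run once around the circle. If all these solutions converged, then by (a) and compactness $|\bar\theta_1|<1$ along the whole loop at some finite time. This contradicts the invariance of the winding number.

**Assumption 1.** The inputs $v_0,\omega_0$ are continuously differentiable, and $|v_0|,|\omega_0|,|\dot v_0|,|\dot\omega_0|\le M$.

**Assumption 2.** There exist $K\ge0$ and $T,\mu>0$ such that $\int_t^{t+T}(v_0+K\omega_0^2)\,d\tau\ge\mu$ for all $t\ge0$.

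**Assumption 3.** The weights are piecewise constant with values in $\{0\}\cup[a_-,a_+]$, where $a_->0$. The graph is rooted at every time.

**Remark 2.** Assumption 2 holds with $K=0$ for a leader that persistently moves forward, including along a straight line. Under Assumption 1, it holds with large $K$ whenever $\omega_0$ is PE, which is the excitation condition of [1]. Assumption 3 imposes no dwell time.

We now attach a point, called the *marker*, to each robot. Let $P=\max_i|p_i^{\rm d}|$, and choose $\epsilon,\rho>0$ with
$$KTM^2\epsilon\le\mu,\qquad \rho\mu\ge8PT(M+KM^2). \tag{3}$$
Set $\omega_0(t)=\omega_0(0)$ for $t<0$, and define
$$b(t)=-\frac K\epsilon\int_{t-\epsilon}^t\omega_0\,d\tau,\qquad \ell_i=\rho+\mathbf ib-p_i^{\rm d}e^{-\mathbf i\theta_0},\qquad h_i=p_i+\ell_ie^{\mathbf i\theta_i}.$$
Write $\ell_i=\rho_i+\mathbf ib_i$ with $\rho_i,b_i$ real. Since $\mu\le T(M+KM^2)$, we have $\rho\ge8P$, and hence $\rho_i\ge\rho/2$.

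The marker error is
$$\bar h_i=h_i-h_0=\bar p_i+\ell_i(e^{\mathbf i\theta_i}-e^{\mathbf i\theta_0}).$$
Thus $r$ and $\|\bar h\|+\|\bar\theta\|$ bound each other up to constants. From (2), follower $i$ can compute
$$e_i=e^{-\mathbf i\theta_i}\sum_{j=0}^Na_{ij}(h_i-h_j)=e^{-\mathbf i\theta_i}(H\bar h)_i .$$

Introduce a new input $\nu_i\in\mathbb C$ by
$$v_i=v_0+\operatorname{Re}\nu_i+\frac{b_i}{\rho_i}\operatorname{Im}\nu_i,\qquad \omega_i=\omega_0+\frac{1}{\rho_i}\operatorname{Im}\nu_i. \tag{4}$$
Differentiating $h_i$ gives
$$\dot h_i=e^{\mathbf i\theta_i}(\sigma+\nu_i),\qquad \sigma=v_0-b\omega_0+\mathbf i(\rho\omega_0+\dot b),\qquad w:=\dot h_0=\sigma e^{\mathbf i\theta_0}. \tag{5}$$
The known functions $\sigma$ and $w$ are bounded and Lipschitz. Eliminating $\nu_i$ from (4) and (5) gives the *towing equation*
$$\dot{\bar\theta}_i=F_i(t,\bar\theta_i)+\frac1{\rho_i}\operatorname{Im}\big(e^{-\mathbf i\theta_i}\dot{\bar h}_i\big),\qquad F_i(t,\beta)=\operatorname{Im}\big[\sigma_i(e^{-\mathbf i\beta}-1)\big], \tag{6}$$
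where $\sigma_i=\sigma/\rho_i$. This identity holds for every choice of inputs.

Since $|b+K\omega_0|\le KM\epsilon/2$, Assumption 2 and (3) give $\int_t^{t+T}\operatorname{Re}\sigma\,d\tau\ge\mu/2$. Also $|\operatorname{Re}\sigma|\le M+KM^2$ and $|\rho/\rho_i-1|\le2P/\rho$. Hence $\int_t^{t+T}\operatorname{Re}\sigma_i\,d\tau\ge\mu/(4\rho)$. With $\lambda=\mu/(8\rho T)$, there is therefore $L\ge1$ such that
$$\exp\Big(-\int_s^t\operatorname{Re}\sigma_i\,d\tau\Big)\le Le^{-2\lambda(t-s)},\qquad t\ge s\ge0. \tag{7}$$

The first lemma is a uniform version of a standard consensus result [19]. Its proof uses sorted sums as in [20].

**Lemma 1.** Under Assumption 3, there exist $C,c>0$, depending only on $N,a_-,a_+$, with the following property. For every locally integrable $\kappa(t)\ge0$, the transition matrix of $\dot x=-\kappa(t)H(t)x$ satisfies
$$\|\Phi(t,s)\|\le C\exp\Big(-c\int_s^t\kappa\,d\tau\Big).$$

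*Proof:* The matrix $\Phi$ is nonnegative, so its norm is the largest component of the solution with $x(s)=\mathbf 1$. Sort these components as $y_1\ge\dots\ge y_N$, and let $y_{N+1}=0$ represent the leader. Put $\varepsilon=a_-/(2N^2a_+)$ and $V=\sum_{m=1}^N\varepsilon^my_m$. Then $\varepsilon y_1\le V\le y_1$.

For almost every $t$, expand $\dot V$ in the gaps $y_n-y_{n+1}$, $n=1,\dots,N$. Since the graph is rooted, one of the top $n$ nodes senses a node outside that set. This contributes at most $-\kappa\varepsilon^na_-$ to the coefficient of the $n$-th gap. The only positive contributions come from lower nodes that sense the top $n$ nodes, and they total at most $\kappa N^2\varepsilon^{n+1}a_+=\kappa\varepsilon^na_-/2$. Thus $\dot V\le-\kappa(a_-\varepsilon^N/2)V$. $\square$

The second lemma concerns solutions of
$$\dot\beta=F_i(t,\beta)+d(t). \tag{8}$$

**Lemma 2.** Under Assumptions 1 and 2, there exist $\delta,d_0,L_1>0$ with $3L\delta\le1$ such that the following hold for solutions $\beta,\beta'$ of (8) on $[s,\infty)$ with inputs $|d|,|d'|\le d_0$.

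(i) If $|\beta|,|\beta'|\le3L\delta$ on $[s,t]$, then
$$|\beta(t)-\beta'(t)|\le Le^{-\lambda(t-s)}|\beta(s)-\beta'(s)|+L\int_s^te^{-\lambda(t-\tau)}|d-d'|\,d\tau .$$

(ii) If $|\beta(s)|\le\delta$, then $|\beta|\le2L\delta$ on $[s,\infty)$.

(iii) If $|\beta|,|\beta'|\ge\delta$ on $[s,\infty)$, then $\sup_{t\ge s}|\beta-\beta'|\le L_1\sup_{t\ge s}|d-d'|$.

*Proof:* Choose $\delta>0$ with $3L\delta\le1$ and $3L\delta\sup_{i,t}|\sigma_i|\le\lambda$. Let $d_0=\lambda\tan(\delta/2)\le\lambda\delta$.

On the arc $|\beta|\le3L\delta$ we have $|\partial F_i/\partial\beta+\operatorname{Re}\sigma_i|\le\lambda$. Part (i) follows from (7) and variation of constants.

Apply (i) with $\beta'=0$ and $d'=0$. As long as $\beta$ stays in the arc, $|\beta|\le L\delta+Ld_0/\lambda\le2L\delta$. Hence it never leaves, which proves (ii).

For (iii), the variable $x=\cot(\beta/2)$ satisfies $|x|\le\cot(\delta/2)$ and
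$$\dot x=x\operatorname{Re}\sigma_i+\operatorname{Im}\sigma_i-\tfrac12(1+x^2)d .$$
With $x'=\cot(\beta'/2)$,
$$\frac{d}{dt}(x-x')=\big(\operatorname{Re}\sigma_i-\tfrac12(x+x')d\big)(x-x')-\tfrac12(1+x'^2)(d-d'),$$
where $|(x+x')d|/2\le\lambda$. Integrate backward from a time $t_1$ and let $t_1\to\infty$. The boundary term vanishes by (7), because $x-x'$ is bounded. Since $|\beta-\beta'|\le2|x-x'|$, part (iii) holds with $L_1=L/(\lambda\sin^2(\delta/2))$. $\square$

## III. Main Results

We first solve Problem 1 by a memoryless law. We then remove the dependence of its gain on the network. Last, we obtain global convergence from sampled measurements.

### A. Memoryless Feedback Control Synthesis

Consider (4) with
$$\nu_i=-ke_i,\qquad i=1,\dots,N. \tag{9}$$
This law is smooth in the measurements and stores none of them. Its coefficients are known functions of time. For $K=0$ and zero offsets, it reads $v_i=v_0-k\operatorname{Re}e_i$ and $\omega_i=\omega_0-(k/\rho)\operatorname{Im}e_i$.

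**Theorem 1.** Under Assumptions 1–3, there exists $k^*$, depending only on $N,a_-,a_+,M,K,T,\mu,\rho$, such that (9) solves Problem 1 with $\gamma=\lambda/2$ for every $k\ge k^*$.

*Proof:* Throughout the proof, the constants $C$ do not depend on $k$. By (4) and (5), the closed loop is
$$\dot{\bar h}_i=-k(H\bar h)_i+w\,(e^{\mathbf i\bar\theta_i}-1),\qquad \dot{\bar\theta}_i=-\frac k{\rho_i}\operatorname{Im}e_i . \tag{10}$$
Its right-hand side is smooth in the state and grows at most linearly. The flow between any two times is therefore a diffeomorphism. We proceed in three steps.

*Step 1: Show that the headings eventually obey weakly coupled towing equations.* By Lemma 1, for some $C_1>0$,
$$\|\bar h(t)\|\le C_1e^{-ck(t-s)}\|\bar h(s)\|+C_1\int_s^te^{-ck(t-\tau)}\|\bar\theta(\tau)\|\,d\tau . \tag{11}$$
The same estimate holds for the difference of two solutions. Let
$$\Omega=\{(\bar h,\bar\theta):\ \|\bar h\|\le2\pi C_1/(ck)\}.$$
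Since $\|\bar\theta\|\le\pi$, every solution remains in $\Omega$ after a finite time. It does so from $t_0$ on if $\|\bar h(t_0)\|\le\pi/(ck)$.

In $\Omega$ the error $\bar h$ is small, but its derivative need not be. We remove the derivative from (6) by setting
$$\beta_i=\bar\theta_i-\rho_i^{-1}\operatorname{Im}(e^{-\mathbf i\theta_i}\bar h_i).$$
For large $k$, $\partial\beta_i/\partial\bar\theta_i\in[\frac12,\frac32]$ on $\Omega$. So $(\bar h,\bar\theta)\mapsto(\bar h,\beta)$ is a change of coordinates on $\Omega$. Both it and its inverse are Lipschitz, uniformly in $t$ and $k$.

By (6), $\dot\beta_i=F_i(t,\beta_i)+d_i$, where
$$d_i=F_i(t,\bar\theta_i)-F_i(t,\beta_i)+\frac{\omega_i}{\rho_i}\operatorname{Re}(e^{-\mathbf i\theta_i}\bar h_i)+\frac{\dot\rho_i}{\rho_i^2}\operatorname{Im}(e^{-\mathbf i\theta_i}\bar h_i)$$
and $\omega_i=\omega_0-(k/\rho_i)\operatorname{Im}e_i$. On $\Omega$ we have $k\|\bar h\|\le C$. Thus $\omega_i$ and $\partial\omega_i/\partial\bar\theta$ are bounded by $C$, and $\partial\omega_i/\partial\bar h$ is bounded by $Ck$. It follows that $d_i$ and $\partial d_i/\partial\bar\theta$ are bounded by $C\|\bar h\|$, and $\partial d_i/\partial\bar h$ is bounded by $C$. Writing $\Delta$ for the difference between two states in $\Omega$ at the same time, we obtain
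$$|d_i|\le C\|\bar h\|\le C/k,\qquad |\Delta d_i|\le C\big(\|\Delta\bar h\|+\|\Delta\beta\|/k\big). \tag{12}$$
Take $k$ large enough that $|d_i|\le d_0$ on $\Omega$ and $ck\ge\lambda$.

*Step 2: Show exponential convergence when all heading errors are small.* Suppose that, for all $t\ge s$, a solution lies in $\Omega$ and $\|\beta\|\le2L\delta$. Fix $t_1>s$. Let $X$ and $Y$ be the maxima over $[s,t_1]$ of $e^{\gamma(t-s)}\|\bar h(t)\|$ and $e^{\gamma(t-s)}\|\beta(t)\|$, with $\gamma=\lambda/2$. By (11), (12), and Lemma 2(i) with $\beta'=0$ and $d'=0$,
$$X\le C\|\bar h(s)\|+\frac Ck(X+Y),\qquad Y\le L\|\beta(s)\|+CX .$$
Substitute the second inequality into the first. For large $k$, this gives
$$X+Y\le C(\|\bar h(s)\|+\|\beta(s)\|),$$
uniformly in $t_1$. So the solution converges at rate $\gamma$. If $r(t_0)$ is small enough, Step 1 and Lemma 2(ii) allow $s=t_0$. This proves (a).

*Step 3: Show that the remaining solutions start in a null set.* Consider any solution after the time from which it remains in $\Omega$. By Lemma 2(ii), each $\beta_i$ either eventually remains in the arc $|\beta_i|\le2L\delta$, or satisfies $|\beta_i|>\delta$ forever. If the solution does not converge, Step 2 shows that the second case occurs for some $i$. Hence there are an integer $n\ge t_0$ and a nonempty set $S\subset\{1,\dots,N\}$ such that, for all $t\ge n$,
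$$(\bar h,\bar\theta)\in\Omega,\qquad |\beta_i|\ge\delta\ \ (i\in S),\qquad |\beta_i|\le2L\delta\ \ (i\notin S). \tag{13}$$

Let $Z_{n,S}$ be the set of states at time $n$ whose solutions satisfy (13). Take two such solutions, and now put
$$X=\sup_{t\ge n}\|\Delta\bar h\|,\qquad Y=\sup_{t\ge n}\|\Delta\beta\|,\qquad Y_0=\max_{i\notin S}|\Delta\beta_i(n)|,$$
with $Y_0=0$ if $S$ contains all followers. These numbers are finite. Apply the difference version of (11) to $\bar h$, Lemma 2(i) to the indices outside $S$, and Lemma 2(iii) to those in $S$. With (12), this gives
$$X\le C\|\Delta\bar h(n)\|+\frac Ck(X+Y),\qquad Y\le LY_0+C\Big(X+\frac Yk\Big).$$
For large $k$, it follows that $Y\le C(\|\Delta\bar h(n)\|+Y_0)$.

On $Z_{n,S}$, the coordinates $\beta_i$, $i\in S$, are therefore a Lipschitz function of the other coordinates. Since $S$ is nonempty, $Z_{n,S}$ has measure zero, and so does its preimage under the flow from $t_0$ to $n$. There are countably many pairs $(n,S)$. Together with Remark 1, this proves (b). $\square$

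**Remark 3.** The proof reverses the cascade of [1], where the headings converge first and the positions follow. Here the network first brings every marker close to the leader's marker. Each heading then behaves as if its robot were towed directly by the leader, so cycles of the graph cannot sustain a stable twist.

### B. Feedback Control Synthesis With Graph-Independent Gains

Section IV shows that $k^*$ must grow with $N$ in general. We now remove this dependence, assuming that $\dot v_0$ and $\dot\omega_0$ are also available. For $k_1,k_2>0$, define the common signals
$$\varphi(t)=\int_0^t|w|^2d\tau,\qquad \chi=k_1\max\{\sin\varphi,0\},$$
$$f=k_2|w|^2\max\{-\sin\varphi,0\},\qquad g=\chi w^* .$$
The function $g$ is Lipschitz, and $fg\equiv0$. Follower $i$ keeps a state $\zeta_i\in\mathbb C$ and applies (4) with
$$\nu_i=wq_i-\sigma-fe_i,\qquad q_i=\zeta_i-ge_i,\qquad \dot\zeta_i=-\mathbf i\omega_i\zeta_i+\dot g\,e_i . \tag{14}$$
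When its weights switch, it resets $\zeta_i$ so that $q_i$ stays continuous. On a fixed graph there are no resets.

The variable $q_i$ is the robot's estimate of the direction of the real axis, expressed in its own frame. It is not constrained to have unit length. Put $z_i=e^{\mathbf i\theta_i}q_i$ and $\bar z=z-\mathbf 1$.

**Theorem 2.** Under Assumptions 1–3, for every $N$ and all $k_1,k_2>0$, the law (14) solves Problem 1, with the controller states included in the state and $r$ replaced by $r+\|\bar z\|$. Moreover, $\bar h$ and $\bar z$ converge to zero exponentially from every initial state. For given $\bar h(t_0)$ and $\bar z(t_0)$, each follower has at most one initial heading from which it fails to converge.

*Proof:* We proceed in two steps.

*Step 1: Show that $(\bar h,\bar z)$ obeys an exponentially stable linear system.* By (5) and (14),
$$\dot{\bar h}=-fH\bar h+w\bar z . \tag{15}$$
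Between switching times, $z_i=e^{\mathbf i\theta_i}\zeta_i-g(H\bar h)_i$ and $\frac d{dt}(e^{\mathbf i\theta_i}\zeta_i)=\dot g\,(H\bar h)_i$. Hence $\dot z=-gH\dot{\bar h}$. Since $fg=0$, substituting (15) yields
$$\dot{\bar z}=-\chi|w|^2H\bar z . \tag{16}$$
Both $\bar h$ and $\bar z$ are continuous at switching times.

Changing the integration variable to $\varphi$ gives
$$\frac1{k_1}\int_s^t\chi|w|^2d\tau\ge\frac{\varphi(t)-\varphi(s)}\pi-2,\qquad \frac1{k_2}\int_s^tf\,d\tau\ge\frac{\varphi(t)-\varphi(s)}\pi-2 .$$
Since $\int_t^{t+T}\operatorname{Re}\sigma\,d\tau\ge\mu/2$, the Cauchy–Schwarz inequality gives $\varphi(t+T)-\varphi(t)\ge\mu^2/(4T)$. Apply Lemma 1 to (16), and then to (15) with variation of constants. For some $\gamma_1>0$,
$$\|\bar z(t)\|+\|\bar h(t)\|+\|\dot{\bar h}(t)\|\le Ce^{-\gamma_1(t-t_0)}\big(\|\bar z(t_0)\|+\|\bar h(t_0)\|\big). \tag{17}$$

*Step 2: Show convergence of the headings.* At each time, $(\bar h,\bar z,\bar\theta)$ are smooth global coordinates of the closed loop. In these coordinates, (15) and (16) do not involve $\bar\theta$. Equation (6) has the form (8) with $|d|\le C\|\dot{\bar h}\|$.

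By (17) and Lemma 2(i)–(ii), property (a) holds. For the same reason, $\bar\theta_i$ converges exponentially if $|\bar\theta_i|\le\delta$ at any sufficiently late time.

Now fix $\bar h(t_0)$ and $\bar z(t_0)$, and suppose two solutions $\bar\theta_i,\bar\theta_i'$ of (6) fail to converge. Both eventually stay at distance greater than $\delta$ from $0$. Their inputs in (8) differ by at most $C\|\dot{\bar h}\|\,|\bar\theta_i-\bar\theta_i'|$. Lemma 2(iii) gives, for large $s$,
$$\sup_{t\ge s}|\bar\theta_i-\bar\theta_i'|\le C\,\sup_{t\ge s}\|\dot{\bar h}\|\ \sup_{t\ge s}|\bar\theta_i-\bar\theta_i'| .$$
By (17), the two solutions agree for large times. By uniqueness, they agree at $t_0$. Thus each follower has at most one exceptional initial heading. Property (b) follows from Remark 1 and Fubini's theorem. $\square$

**Remark 4.** Equation (16) is the linear consensus on auxiliary variables of [8], although no $z_j$ is transmitted. A cascade of two first-order consensus systems is also the aim of serial consensus [21]. Here it is obtained from one-hop sensing by giving $f$ and $g$ disjoint active intervals. If every robot starts with $q_i(t_0)=0$, then $z(t_0)=0$ whatever the headings are. With this fixed initialization, tracking holds for almost all initial poses.

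### C. Sampled-Data Feedback Control Synthesis

A discontinuous law is not subject to Remark 1. It also lets us replace Assumption 2 by the following condition, which allows arbitrary reversing.

**Assumption 4.** There exist $T,\mu>0$ such that $\int_t^{t+T}(v_0^2+\omega_0^2)\,d\tau\ge\mu$ for all $t\ge0$.

In this subsection, take $\ell_i\equiv1$. The marker $h_i=p_i+e^{\mathbf i\theta_i}$ is then a point fixed on the chassis, such as a lamp. Follower $i$ measures only $e^{-\mathbf i\theta_i}(h_j-h_i)$. Redefine $\bar h_i=h_i-h_0-p_i^{\rm d}$. Equations (4)–(6) hold with $\rho=\rho_i=1$, $b=b_i=0$, and $\sigma=v_0+\mathbf i\omega_0$. Since $|\sigma|\le2M$, Gronwall's inequality applied to (6) gives
$$|\bar\theta_i(t)|\le e^{2M(t-s)}\Big(|\bar\theta_i(s)|+\int_s^t|\dot{\bar h}_i|\,d\tau\Big). \tag{18}$$
This also holds with the leader replaced by any unicycle driven by $(v_0,\omega_0)$.

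Each follower will simulate such a unicycle, with pose $(\hat p_i,\hat\theta_i)$ and marker $\hat h_i$. Let $X+\mathbf iY=e^{-\mathbf i\theta_i}(\hat p_i-p_i)$. Let $\alpha$ be the continuous real lift of $\hat\theta_i-\theta_i$ that starts in $(-\pi,\pi]$. The classical single-robot tracking law (see, e.g., [22]) is
$$v_i=v_0\cos\alpha+X,\qquad \omega_i=\omega_0+\alpha+v_0Y\frac{\sin\alpha}\alpha . \tag{19}$$
Put $R=(X^2+Y^2+\alpha^2)^{1/2}$. The following claim is proved in the Appendix.

**Claim 1.** Under Assumptions 1 and 4, there exist $D,T_0>0$, depending only on $M,T,\mu$, such that:

(i) for every $s$, $|h_0(t)-h_0(s)|=D$ for some $t\in(s,s+T]$;

(ii) under (19), $R$ is nonincreasing, and $R(s)\le8$ implies $R(s+T_0)\le\frac1{12}e^{-2M(T+1)}R(s)$.

Starting from $t_0$, let $t_n'$ be the first time after $t_n$ at which $|\int_{t_n}^{t_n'}w\,d\tau|=D$, and let $t_{n+1}=t_n'+T_0+1$. All followers obtain the same instants from the leader's inputs. They observe their neighbors only at $t_n$ and $t_n'$. The weight $a_{ij}[n]$ is positive only if follower $i$ sees robot $j$ at both instants.

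**Assumption 5.** The weights $a_{ij}[n]$ lie in $\{0\}\cup[a_-,a_+]$, where $a_->0$. For some $n_0$, the union of any $n_0$ consecutive graphs is rooted.

Follower $i$ stores $q_i\in\mathbb C$, with $q_i(t_0)=e^{-\mathbf i\theta_0(t_0)}$ and $\dot q_i=-\mathbf i\omega_iq_i$ between updates. Thus $z_i=e^{\mathbf i\theta_i}q_i$ is constant between updates. Put $z_0=1$. Cycle $n$ has four stages.

1. On $[t_n,t_n']$, apply $\nu_i=wq_i-\sigma$, so that $\dot h_i=z_iw$.
2. At $t_n'$, with sums over $j=0,\dots,N$, set
$$z_i^+=\frac{z_i+\sum_ja_{ij}[n]z_j}{1+\sum_ja_{ij}[n]},\qquad \hat h_i=\frac{h_i+\sum_ja_{ij}[n]\big(h_j+z_i^+(p_i^{\rm d}-p_j^{\rm d})\big)}{1+\sum_ja_{ij}[n]} . \tag{20}$$
Start the simulated unicycle with marker $\hat h_i$ and heading $\theta_0+\arg z_i^+$. If $z_i^+=0$, use the heading $\theta_i$.
3. Apply (19) for a time $T_0$.
4. During the last unit of time, use (4) to make $\hat h_i-h_i$ decrease linearly to zero.

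These stages can be carried out in the robot's own frame. By stage 1,
$$(h_j-h_i)(t_n')-(h_j-h_i)(t_n)=(z_j-z_i)\int_{t_n}^{t_n'}w\,d\tau .$$
The integral is known and has modulus $D$. From the two observations and its own rotation between them, follower $i$ therefore obtains $e^{-\mathbf i\theta_i}(z_j-z_i)$. This determines $q_i^+$ and the relative pose of the simulated unicycle. That pose is then propagated from known inputs.

**Theorem 3.** Under Assumptions 1, 4, and 5, there exist $C,\gamma>0$ such that, for every $t_0\ge0$, all initial poses, and all $t\ge t_0$,
$$r(t)+\max_i\big(|v_i(t)-v_0(t)|+|\omega_i(t)-\omega_0(t)|\big)\le Ce^{-\gamma(t-t_0)}r(t_0). \tag{21}$$
The design parameters $D$ and $T_0$ do not depend on $N$ or on the graphs.

*Proof:* We proceed in three steps.

*Step 1: Show convergence of the estimates and markers at the instants $t_n$.* Let $A_n\in\mathbb R^{N\times N}$ be the follower block of the stochastic averaging matrix in (20), in which the leader keeps its own value. All diagonal entries of that stochastic matrix are positive. All its nonzero entries are at least $\varepsilon=\min\{1,a_-\}/(1+Na_+)$.

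In a product of consecutive such matrices, the set of rows with positive weight on the leader never shrinks. By Assumption 5, it grows within every $n_0$ cycles until it contains all rows. Hence
$$\|A_{n+Nn_0-1}\cdots A_n\|\le1-\varepsilon^{Nn_0}. \tag{22}$$

Let $\bar z[n]$ be the value of $\bar z$ on $[t_n,t_n')$. Then $\bar z[n+1]=A_n\bar z[n]$ and $\|\bar z[0]\|\le r(t_0)$. The simulated heading satisfies
$$|\hat\theta_i-\theta_0|\le\pi|z_i^+-1|\le\pi\|\bar z[n]\|, \tag{23}$$
including when $z_i^+=0$.

Stage 1 changes $\bar h$ by at most $D\|\bar z[n]\|$. By (20), the vector of errors $\hat h_i-h_0-p_i^{\rm d}$ starts within $C\|\bar z[n]\|$ of $A_n\bar h(t_n')$. By (23), it changes by at most $C\|\bar z[n]\|$ during the rest of the cycle. Finally, $h_i=\hat h_i$ at $t_{n+1}$. Therefore
$$\|\bar h(t_{n+1})-A_n\bar h(t_n)\|\le C\|\bar z[n]\| .$$
With (22), this gives, for some $\eta\in(0,1)$,
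$$E_n:=\|\bar h(t_n)\|+\|\bar z[n]\|\le C\eta^nr(t_0). \tag{24}$$

*Step 2: Show that the heading errors contract.* We prove
$$|\bar\theta_i(t_{n+1})|\le\tfrac12|\bar\theta_i(t_n)|+CE_n . \tag{25}$$
At $t_n'$ we have $|\hat h_i-h_i|\le CE_n$ and $R\le2|\alpha|+|\hat h_i-h_i|$. By (18) and (23),
$$R(t_n')\le2e^{2MT}|\bar\theta_i(t_n)|+CE_n . \tag{26}$$

Case 1: $|\hat h_i-h_i|\le1$ at $t_n'$. Then $R(t_n')\le2\pi+1<8$, so Claim 1(ii) applies to stage 3. At the start of stage 4, $|\alpha|+|\hat h_i-h_i|\le3R$. Apply (18) relative to the simulated unicycle to obtain
$$|\theta_i-\hat\theta_i|(t_{n+1})\le3e^{2M}R(t_n'+T_0)\le\tfrac14e^{-2MT}R(t_n').$$
Together with (23) and (26), this gives (25).

Case 2: $|\hat h_i-h_i|>1$ at $t_n'$. Then $E_n\ge1/C$. Since $|\bar\theta_i|\le\pi$, inequality (25) holds after enlarging its constant.

*Step 3: Bound the errors between sampling instants.* By (24) and (25), $\|\bar\theta(t_n)\|+E_n\le C\eta_1^nr(t_0)$ for some $\eta_1\in(0,1)$. Throughout cycle $n$,
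$$r(t)\le C(\|\bar\theta(t_n)\|+E_n).$$
This follows from (18) in stages 1 and 4, and from (26) and the monotonicity of $R$ in stage 3.

The input corrections obey the same bound. In stage 3 this follows from (19). In stages 1 and 4 it follows from (4) and $|\nu_i|\le|\dot{\bar h}_i|+2M|\bar\theta_i|$. Each cycle lasts between $T_0+1$ and $T+T_0+1$, so (21) follows. $\square$

**Remark 5.** Assumption 4 is necessary for (21), by the usual controllability argument. Start follower 1 with a purely lateral error $\varepsilon$, and the others with no error. The lateral error $y=\operatorname{Im}(e^{-\mathbf i\theta_0}\bar p_1)$ satisfies $|\dot y|\le(|\omega_0|+|v_1|)r$. Choose $T$ with $Ce^{-\gamma T}\le\frac12$. Then (21) gives
$$\frac\varepsilon2\le C\varepsilon\int_{t_0}^{t_0+T}(|v_0|+|\omega_0|)\,d\tau+C^2T\varepsilon^2 .$$
Divide by $\varepsilon$, let $\varepsilon\to0$, and apply the Cauchy–Schwarz inequality.

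## IV. Examples

Both examples are analytical and use zero offsets and unit weights.

*A twisted state.* Take the leader used in [1], with $v_0=4+(100t+200)^{-1/2}$ and $\omega_0=0.8-(400t+800)^{-1/2}$. Place it on a ring with four followers, each sensing its two adjacent nodes. Suppose the heading law of [1] is run with differences reduced to $(-\pi,\pi]$.

At $\bar\theta_i=2\pi i/5$, each follower sees the differences $\pm2\pi/5$, which cancel. The Jacobian there is a positive multiple of $-H$, so this equilibrium is exponentially stable. Tracking therefore fails on an open set of initial states for every choice of gains. Sinusoidal coupling fails in the same way, since $\cos(2\pi/5)>0$.

This leader satisfies Assumptions 1, 2 (with $K=0$), and 4. On the same ring, (9) with large gain and (14) with any positive gains converge from almost every initial state. The sampled-data law converges from every initial state.

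*The gain threshold.* Let $v_0=v>0$, $\omega_0=0$, and $K=0$. With $y=\operatorname{Im}\bar h$, the linearization of (10) contains the subsystem
$$\dot y=v\bar\theta-kHy,\qquad \rho\dot{\bar\theta}=-kHy .$$
Each eigenvalue $\Lambda$ of $H$ contributes the roots of $s^2+k\Lambda s+kv\Lambda/\rho=0$.

Let the followers form a directed cycle, and let one of them also sense the leader. The eigenvalues of $H$ solve $(2-\Lambda)(1-\Lambda)^{N-1}=1$. By Hurwitz's theorem, there are eigenvalues with $N\Lambda\to\xi=\ln2+2\pi\mathbf i$ as $N\to\infty$. For fixed $k$, the corresponding roots satisfy $\sqrt N\,s\to\pm\sqrt{-kv\xi/\rho}$. One of these limits has positive real part, so no fixed gain in (9) works for all $N$. This is an instance of the scale fragility studied in [23], and Theorem 2 avoids it.

## V. Conclusions

Formation tracking of unicycles over general directed graphs does not require a common orientation or an exchange of messages, provided the leader's inputs are known and have bounded magnitudes and rates. For a leader that persistently advances or turns, a memoryless high-gain law achieves almost global exponential tracking under arbitrary switching among rooted digraphs. One complex internal state per robot makes the gains independent of the network. For every persistently moving leader, a sampled-data law achieves global exponential tracking over uniformly jointly rooted digraphs. The analysis assumes exact kinematics and does not address input limits or collisions. It remains open whether a memoryless law suffices under Assumption 4 alone, and whether the towing argument extends to full attitudes in three dimensions.

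## Appendix

*Proof of Claim 1:* (i) The function $w$ is Lipschitz with constant $L_w=2M+2M^2$. By Assumption 4, $|w|\ge m:=\sqrt{\mu/T}$ at some point of $[s,s+T]$. Let $I\subset[s,s+T]$ be an interval containing that point, of length $l=\min\{T,m/(2L_w)\}$. Then $|\int_Iw\,d\tau|\ge lm/2$. At one endpoint of $I$, $h_0$ is therefore at distance at least $lm/4$ from $h_0(s)$. Take $D=lm/4$ and use continuity.

(ii) Under (19),
$$\dot X=\omega_iY-X,\qquad \dot Y=-\omega_iX+v_0\sin\alpha,\qquad \dot\alpha=-\alpha-v_0Y\frac{\sin\alpha}{\alpha}.$$
Hence $\frac d{dt}R^2=-2X^2-2\alpha^2\le0$. It suffices to find $\kappa<1$, depending only on $M,T,\mu$, such that $R(s)\le8$ implies $R(s+T)\le\kappa R(s)$. Then $T_0$ can be taken as a multiple of $T$.

Suppose there is no such $\kappa$. After shifting time, there is a sequence of admissible leader inputs and solutions on $[0,T]$ with $0<R(0)\le8$ and $R(T)/R(0)\to1$. Divide each solution by its $R(0)$. Since $\omega_i$ is uniformly bounded, the normalized solutions are uniformly bounded and uniformly Lipschitz. So are the leader inputs. Pass to a subsequence along which all of them converge uniformly.

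The identity for $R^2$ shows that the normalized limit has $X=\alpha=0$ and $|Y|=1$. Since $R(0)\le8$, the unnormalized $\alpha$ also tends to zero uniformly. The integrated equation for $\alpha$ then forces the limit of $v_0$ to vanish on $[0,T]$. Consequently $\omega_i-\omega_0\to0$ uniformly, and the integrated equation for $X$ forces the limit of $\omega_0$ to vanish. This contradicts Assumption 4. $\square$
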